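# On Multiple Access Channels with a Causally Known Common State: The High-Rate Worst-Case Loss of Compress-and-Forward Is a Factor of K

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study the $K$-user discrete memoryless multiple access channel whose i.i.d. state is known causally at every transmitter. We show that the outer bound stated for this channel by Sigurjónsson and Kim is false, and we replace it with single-letter bounds $R_k\le\bar C_k$. When the other users only help, compress-and-forward meets the $k$th bound within $2\log(1+\bar C_k)+6$ bits, whatever the alphabets. Up to this term, it thus achieves $1/K$ of the capacity region. For every $K\ge2$ we then construct channels on which it does no better. Their capacity region is a cube of side $m$, up to $O(\log m)$ bits. Yet Shannon strategies give sum rate $O(\log m)$, while the Lapidoth–Steinberg inner bounds, and their $\ell$-letter extensions for each fixed $\ell$, give at most $m+O(\log m)$. Hence the worst-case ratio of the sum capacity to the compress-and-forward sum rate tends to $K$ as the rate grows.

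## I. INTRODUCTION

Shannon [1] showed in 1958 that a single transmitter that learns the channel state causally can afford to forget it. Each input need only depend on the current state and on one code symbol, and the capacity is

$$C=\max_{p(u),\ x=f(u,s)}I(U;Y).$$

If all the states are known in advance, then $U$ may depend on $S$, at the price of $I(U;S)$ bits [2].

Sigurjónsson and Kim [3] carried Shannon's result over to degraded broadcast channels and physically degraded relay channels. For the multiple access channel they gave an inner bound, based on independent Shannon strategies, and stated an outer bound, in which the strategies may be dependent. They attributed the gap to the coupling between the auxiliary random variables in the converse.

Lapidoth and Steinberg [4] later found that forgetting the state is suboptimal here, since the transmitters can cooperate in describing past states to the receiver. This compress-and-forward scheme was refined in [5], following Li, Simeone, and Yener [6]. The capacity region remains unknown [7], and we are not aware of any earlier general bound on how much these schemes can lose.

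In this paper we determine the worst-case loss at high rates. Section II defines the rates to be compared and gives a binary-input counterexample to the outer bound of [3]. Section III treats one message, for which no coupling arises, and finds the capacity within a logarithmic number of bits. It follows that compress-and-forward loses at most a factor of $K$, asymptotically. Section IV constructs channels on which it does lose this factor. On the same channels, the capacity exceeds both bounds of [3] by an unbounded factor.

Several ideas are borrowed. The converse in Section III follows Gel'fand and Pinsker [2], and its form is close to Steinberg's result [8] for noncausal state and a separate description link. Li and El Gamal [9] showed how to turn a Gel'fand–Pinsker auxiliary into a Shannon strategy, losing about $\log(1+I(U;S))$ bits. We use their construction, with an analysis in the spirit of [10] that makes the loss depend on the rate alone. The closest precursor of Section IV is [5, Example 1], where one user's input selects the component of the state that matters. In our channel the selection is made by a function that no single user can evaluate. It is a multi-source extractor [11], and the channel itself computes it, as in [12].

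## II. MULTIPLE ACCESS CHANNELS

*Definition 1:* A $K$-user multiple access channel with state is given by finite alphabets, a state distribution $p(s)$, and a transition law $p(y|x_1,\dots,x_K,s)$. The states are i.i.d. and independent of the messages $W_1,\dots,W_K$, which are independent and uniform. Transmitter $k$ sends $X_{ki}(W_k,S^i)$ at time $i$, and the receiver sees only $Y^n$.

Let $C^{\rm mac}$ be the capacity region under the average probability of error. Let $C_{\rm sum}$ and $C_k$ be the largest values of $\sum_kR_k$ and $R_k$ in it. Logarithms are to base 2, auxiliary random variables have finite alphabets, and $\mathbf U=(U_1,\dots,U_K)$.

Shannon strategies achieve the sum rate

$$R_{\rm sh}=\sup I(\mathbf U;Y),$$

where $U_1,\dots,U_K,S$ are independent and $x_k=f_k(u_k,s)$. For $K=2$, this is the sum rate of the inner bound in [3, Theorem 3]. The outer bound stated there allows any $p(u_1,u_2)$, still independent of $S$, and imposes

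$$R_1\le I(U_1;Y|U_2),\quad R_2\le I(U_2;Y|U_1),\quad R_1+R_2\le I(U_1,U_2;Y).$$

Its proof is omitted in [3]. The last inequality alone is a valid bound, by Shannon's theorem for cooperating transmitters. The first two are not. We have not seen this pointed out before.

*Example 1:* Let the inputs be binary, and let $S=(M,T)$ be two independent fair bits. The receiver sees $M$ and one more bit. That bit is $X_2$ if $M=1$, it is $X_1$ if $(M,T)=(0,1)$, and it is a fresh coin flip if $(M,T)=(0,0)$.

Given $U_2$, user 1 is disconnected when $M=1$ and faces a binary symmetric channel with crossover probability $1/4$ when $M=0$. Hence, with $h$ the binary entropy function,

$$I(U_1;Y|U_2)\le\tfrac12\big(1-h(1/4)\big)<0.1.$$

But user 2 can spend the slots with $M=1$ on reporting $T$ for the earlier slots with $M=0$. User 1 then sees an erasure channel and achieves $R_1=1/4$.

More generally, $I(U_1;Y|U_2=u_2)\le R_{\rm sh}$ for each $u_2$, since a constant is independent of $U_1$. Thus, for $K=2$,

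$$\text{both regions in [3, Theorem 3] lie in }[0,R_{\rm sh}]^2. \tag{1}$$

*Definition 2:* For a distribution $p(u_0)\prod_kp(u_k|u_0)\,p(s)\,p(v|u_0,s)$ and maps $x_k=f_k(u_0,u_k,s)$, put

$$\rho=I(\mathbf U;Y|U_0,V),\qquad \sigma=I(U_0;Y)-I(V;S|U_0,Y).$$

The compress-and-forward sum rate is

$$R_{\rm cf}=\sup\ \min\{\rho,\ \rho+\sigma\}. \tag{2}$$

Here $V$ is a description of the state, and $U_0$ is the common codeword that carries it. The chain rule gives

$$\begin{aligned}\sigma&=I(U_0,V;Y)-I(V;S|U_0),\\ \rho+\sigma&=I(U_0,\mathbf U;Y)-I(V;S|U_0,\mathbf U,Y).\end{aligned}$$

The Lapidoth–Steinberg bounds have sum rate at most $R_{\rm cf}$. To see this, let each $U_k$ be a Shannon strategy, that is, a map from states to inputs. The bound of [4] imposes $R_1+R_2\le\min\{\rho,\rho+\sigma\}$, with $V$ restricted to be independent of $U_0$. The bound of [5, Theorem 2] is stated for strictly causal state, and we apply it to strategies. It adds private descriptions $V'=(V_1,V_2)$, with $V_k$ drawn from $(U_k,S)$. Inequalities (9) and (11d) of [5] give

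$$R_1+R_2\le I(\mathbf U;Y,V,V'|U_0)-I(\mathbf U,S;V'|V,Y)\le I(\mathbf U;Y,V|U_0)=\rho,$$

and (10) and (11g) of [5] give

$$R_1+R_2\le I(\mathbf U;Y)-I(S;V,V'|\mathbf U,Y)\le\rho+\sigma.$$

We will also need a larger expression, of Gel'fand–Pinsker type.

*Definition 3:* For a distribution $p(s)\,p(b|s)\prod_kp(a_k|b,s)$ and maps $x_k=f_k(a_k,b,s)$, put

$$J=I(\mathbf A;Y|B)-I(\mathbf A;S|B),\qquad J_0=I(B;Y)-I(B;S),$$

where $\mathbf A=(A_1,\dots,A_K)$. Define

$$R_{\rm gp}=\sup\ \min\{J,\ J+J_0\}, \tag{3}$$

$$\bar C_k=\sup\{J:\ J_0\ge0,\ A_j\text{ constant for all }j\ne k\}. \tag{4}$$

Let $R^{(\ell)}_{\rm gp}$ be $1/\ell$ times the value of (3) for $\ell$ channel uses regarded as one, with state $S^\ell$.

Clearly $\bar C_k\le R_{\rm gp}$. The choice $B=(U_0,V)$, $A_k=U_k$ gives $J=\rho$ and $J_0=\sigma$, so $R_{\rm cf}\le R_{\rm gp}$. For the same reason, $R^{(\ell)}_{\rm gp}$ dominates the $\ell$-letter extensions of all the inner bounds above.

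In (4) we may take $|\mathcal A_k|,|\mathcal B|\le|\mathcal S||\mathcal Y|+2$. Indeed, Carathéodory's theorem lets us reduce $B$ while preserving $p(s,y)$, $H(Y|B)-H(S|B)$, and $H(Y|A_k,B)-H(S|A_k,B)$. We then reduce $A_k$ in the same way for each $b$. In particular, the supremum in (4) is attained.

## III. ONE MESSAGE

Write $\delta(x)=\log(1+x)+3$.

*Theorem 1:* For every channel as in Definition 1 and every $k$,

$$\bar C_k-2\delta(\bar C_k)\le C_k\le\bar C_k.$$

The lower bound is achieved by compress-and-forward, and it is also a lower bound on $R_{\rm cf}$.

The following lemma replaces an auxiliary that depends on the state by one that does not.

*Lemma 1:* Let $(S,B,Y)\sim p(s)p(b|s)p(y|b,s)$ and $\eta=I(B;Y)-I(B;S)$. There is a random map $Z:\mathcal S\to\mathcal B$, independent of $S$, such that setting $B=Z(S)$ and drawing $Y$ from $p(y|B,S)$ reproduces this distribution. Moreover, there is a number $\beta\ge\max\{0,\eta\}$ such that, for all $\epsilon\in(0,1]$,

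$$I(Z;Y)\ge(1-\epsilon)\beta-\log(4/\epsilon), \tag{5}$$

$$I(Z;Y)-H(B|Z,Y)\ge(1+\epsilon)\eta-2\epsilon\beta-\log(2/\epsilon). \tag{6}$$

*Proof:* As in [9, Remark 1], let $\xi=(\xi_b)$ be i.i.d. exponential random variables of mean one, and let

$$Z(s)=\arg\min_b\ \xi_b/p(b|s).$$

Given $S=s$, the minimizer has distribution $p(b|s)$, and the minimum $\xi^*$ is exponential of mean one. Put

$$\omega=\log\frac{p(B|Y)}{p(B|S)}-\log\xi^*,\qquad \beta=E\,\omega^+.$$

Since $E\log\xi^*\le0$, we have $\beta\ge E\omega\ge\eta$.

Consider the probability density $\phi(x)=\frac{\epsilon}{2x}2^{-\epsilon|\log x|}$ on $(0,\infty)$. Let $\phi_b(\xi,y)=\phi(\xi_b/p(b|y))$, or zero if $p(b|y)=0$. The density of $\xi_b$ is at most one, so for each fixed $y$,

$$E\sum_b\phi_b(\xi,y)\le\sum_bp(b|y)=1. \tag{7}$$

At the selected symbol we have $\xi_B/p(B|Y)=2^{-\omega}$, and hence

$$\log\phi_B(\xi,Y)=\omega-\epsilon|\omega|-\log(2/\epsilon). \tag{8}$$

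The conditional distribution of $(B,Y)$ given $\xi$ depends only on $Z$. By (7) and Jensen's inequality,

$$I(Z;Y)-H(B|Z,Y)=E\log\frac{p(B,Y|\xi)}{p(Y)}\ge E\log\phi_B(\xi,Y).$$

Together with (8) and $E|\omega|=2\beta-E\omega$, this proves (6). Similarly,

$$I(Z;Y)=E\log\frac{p(Y|\xi)}{p(Y)}\ge E\log\frac{1+\sum_b\phi_b(\xi,Y)}2.$$

By (8), the last logarithm is at least $(1-\epsilon)\omega^+-\log(4/\epsilon)$, which proves (5). ∎

*Proof of Theorem 1:* We begin with achievability.

*Coding Scheme.* Consider a memoryless relay channel with sender input $U$, relay input $U_0$, relay observation $S$, and output $Y$. The compress-and-forward theorem [13], in the form of [14, Theorem 16.4], says that every $p(u)p(u_0)p(v|u_0,s)$ achieves

$$\min\{I(U;V,Y|U_0),\ I(U,U_0;Y)-I(V;S|U,U_0,Y)\}.$$

The relay input at time $i$ is a function of $S^{i-1}$, so all our transmitters can compute it. Hence user $k$ achieves $\min\{\rho,\rho+\sigma\}$ whenever $U_k$ is independent of $U_0$ and the other $U_j$ are constant.

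*Choice of Auxiliaries.* Fix a maximizer $(A_k,B)$ in (4), and write $G=\bar C_k$ and $r=G-\delta(G)$. We may assume that $r>0$.

For each $b$, apply Lemma 1 to the distribution of $(S,A_k,Y)$ given $B=b$, obtaining a random map $Z^{(b)}$. Let $U_k$ be the collection of these maps, drawn independently. Apply the lemma once more to $(S,B,Y)$, obtaining a map $Z_0$, drawn independently of $U_k$, and a number $\beta$. Now set

$$B=Z_0(S),\qquad A_k=Z^{(B)}(S),$$

and form the inputs as in Definition 3. This reproduces the distribution of $(S,B,A_k,Y)$.

Since $U_k$ is independent of $(Z_0,B)$, averaging (5) over $b$ with $\epsilon=1/(1+G)$ gives

$$I(U_k;Y|Z_0,B)\ge I(U_k;Y|B)\ge(1-\epsilon)G-\log(4/\epsilon)\ge r.$$

For $Z_0$ we have $\eta=J_0\ge0$. Taking $\epsilon=1/(1+\beta)$ in (5) and (6) gives

$$I(Z_0;Y)\ge\beta-\delta(\beta),\qquad I(Z_0;Y)-H(B|Z_0,Y)\ge-\delta(\beta).$$

We describe $B$ in only a fraction $1-\alpha$ of the slots. Let $Q$ be an independent Bernoulli$(\alpha)$ variable and $U_0=(Z_0,Q)$. Let $V=B$ if $Q=0$, and let $V$ be constant if $Q=1$. Then $\rho\ge(1-\alpha)r$ and

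$$\sigma=I(Z_0;Y)-(1-\alpha)H(B|Z_0,Y)\ge\alpha\beta-\delta(\beta).$$

If $\beta\le G$, the choice $\alpha=0$ achieves $r-\delta(G)$. If $\beta>G$, take $\alpha=\delta(\beta)/\beta$. Since $\delta(x)/x$ is decreasing, $\alpha\le\delta(G)/G<1$. Then $\sigma\ge0$ and $\rho\ge r-\delta(G)$. In both cases the rate is at least $G-2\delta(G)$.

We turn to the converse. Given a code, fix the messages of the users $j\ne k$ at values for which the probability of error is no larger than its average. Write $W=W_k$, and define

$$B_i=(S^{i-1},Y_{i+1}^n).$$

By causality, $X_{ji}$ is a function of $(B_i,S_i)$ for $j\ne k$, and $X_{ki}$ is a function of $(W,B_i,S_i)$. As there is no feedback, $Y_i$ is independent of $(W,B_i)$ given the inputs and the state at time $i$.

We have $H(Y_i|B_i)-H(S_i|B_i)=H(S^{i-1},Y_i^n)-H(S^i,Y_{i+1}^n)$, and therefore

$$\sum_i\big[H(Y_i|B_i)-H(S_i|B_i)\big]=H(Y^n)-H(S^n). \tag{9}$$

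The same identity holds conditioned on $W$. Subtracting it from (9) and using $I(W;S^n)=0$, we obtain

$$\sum_i\big[I(W;Y_i|B_i)-I(W;S_i|B_i)\big]=I(W;Y^n).$$

Identity (9) also gives

$$\sum_i\big[I(B_i;Y_i)-I(B_i;S_i)\big]=\sum_iH(Y_i)-H(Y^n)\ge0.$$

Let $Q$ be an independent uniform time index, and set $A_k=W$, $B=(Q,B_Q)$, $S=S_Q$, and $Y=Y_Q$. Then $J=I(W;Y^n)/n$. Also $J_0\ge0$, because $I(Q;S)=0$. Thus $I(W;Y^n)\le n\bar C_k$, and Fano's inequality completes the proof. ∎

*Corollary 1:* We have $C^{\rm mac}\subset\prod_k[0,\bar C_k]$. If $(R_1,\dots,R_K)\in C^{\rm mac}$, then time division among $K$ compress-and-forward schemes achieves the rates $(R_k-2\delta(R_k))^+/K$. Moreover,

$$R_{\rm cf}\ge C_{\rm sum}/K-2\delta(C_{\rm sum}/K). \tag{10}$$

*Proof:* The function $(x-2\delta(x))^+$ is nondecreasing, $R_k\le\bar C_k$, and $\max_k\bar C_k\ge C_{\rm sum}/K$. ∎

## IV. K MESSAGES

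Fix $K\ge2$ and $m\ge2$, and let $N=m^2$. We identify $(\{0,1\}^m)^K$ with the field $\mathbb F$ of size $2^{Km}$. Let $g:\mathbb F\to\{1,\dots,m\}$ be the function supplied by Lemma 2 below. A *table* is an element of $\mathbb F^m$, and we call its entries *keys*.

*Definition 4:* The channel $\mathcal W_m$ has state $S=(M,T)$. The mode $M\in\{0,1\}$ satisfies $P(M=1)=1/(N+1)$, and $T$ is an independent, uniformly distributed table. The input of user $k$ consists of

- a word $D_k\in\{0,1\}^m$;
- a list of $N$ words $D_k^{(1)},\dots,D_k^{(N)}\in\{0,1\}^m$;
- a list of $N$ tables $\Gamma_k=(\Gamma_k^{(1)},\dots,\Gamma_k^{(N)})$.

Write $\mathbf D=(D_1,\dots,D_K)\in\mathbb F$, and define $\mathbf D^{(t)}$ likewise. The output consists of $M$ and the following.

In a *data slot* ($M=0$), the receiver gets

$$\big(\Theta,\ T(g(\mathbf D))+\Theta\mathbf D\big),$$

where the channel noise $\Theta$ is uniform on $\mathbb F\setminus\{0\}$.

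In a *key slot* ($M=1$), if all the lists $\Gamma_k$ equal a common list $\Gamma$, the receiver gets the $N$ keys

$$\Gamma^{(t)}\big(g(\mathbf D^{(t)})\big),\qquad t=1,\dots,N.$$

Otherwise it gets a single erasure symbol.

Thus one of the $m$ keys in the state hides the data. Every transmitter knows all the keys, but none knows which one was used. A key slot can deliver the right key without any transmitter learning which it is.

*Theorem 2:* For the channel $\mathcal W_m$:

1) The rate tuple $(m-1,\dots,m-1)$ is achievable.
2) $R_{\rm sh}\le2\log m+2$.
3) For each $\ell\ge1$, there is a constant $c_{K,\ell}$, independent of $m$, such that
$$R^{(\ell)}_{\rm gp}\le m+(K+4)\log m+c_{K,\ell}.$$

Since $C_k\le\bar C_k\le R_{\rm gp}$, the capacity region of $\mathcal W_m$ is the cube $[0,m]^K$ up to $O(\log m)$ bits per user. The box in Corollary 1 is therefore nearly all achievable, while compress-and-forward is nearly confined to the simplex $\sum_kR_k\le m$. For $K=2$, (1) shows that the capacity exceeds both bounds of [3] by a factor of order at least $m/\log m$.

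The proof uses three lemmas. Put $\tau=m+(K+1)\log m$.

*Lemma 2:* There is a function $g:\mathbb F\to\{1,\dots,m\}$ such that, for every product distribution $p=p_1\times\dots\times p_K$ of $\mathbf D$ and every $j$,

$$P\{g(\mathbf D)=j,\ p(\mathbf D)\le2^{-\tau}\}\le c_K/m,$$

where $c_K$ depends only on $K$.

*Proof:* Let $q=2^m$, and choose $g$ uniformly at random. For a product set $\mathcal R$, let $n_j(\mathcal R)=|\mathcal R\cap g^{-1}(j)|$. Then

$$E\,2^{n_j(\mathcal R)}=(1+1/m)^{|\mathcal R|}\le2^{2|\mathcal R|/m}.$$

There are at most $m2^{Kq}<2^{2Kq}$ pairs $(\mathcal R,j)$. By Markov's inequality and the union bound, some $g$ satisfies

$$n_j(\mathcal R)\le2|\mathcal R|/m+2Kq\quad\text{for all }\mathcal R\text{ and }j.$$

Given $p$, discard the words with $p_k(d)\le1/(qm)$. This removes probability at most $K/m$. Group the remaining words of user $k$ by the value of $\lfloor-\log p_k(d)\rfloor$, which gives at most $2m$ groups. We obtain at most $(2m)^K$ product sets, on each of which $p$ varies by a factor of at most $2^K$.

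If such a set $\mathcal R$ contains a point with $p\le2^{-\tau}$, then

$$P\{\mathbf D\in\mathcal R,\ g(\mathbf D)=j\}\le2^{K+1}p(\mathcal R)/m+2^{K-\tau}\cdot2Kq.$$

Summing over these sets proves the lemma with $c_K=K+2^{K+1}+K2^{2K+1}$. ∎

The next lemma, a relative of the leftover hash lemma [15], says that the inputs cannot cancel a key.

*Lemma 3:* Let $\mathsf T,\mathsf D\in\mathbb F^n$ have any joint distribution, and let $\Theta$ be independent of them and uniform on $(\mathbb F\setminus\{0\})^n$. With the product taken coordinatewise,

$$H(\mathsf T+\Theta\mathsf D\,|\,\Theta)\ge H(\mathsf T)-n.$$

*Proof:* If $t_i\ne t_i'$, then $t_i+\theta d_i=t_i'+\theta d_i'$ holds for at most one $\theta$. Let $F=\mathsf T+\Theta\mathsf D$, and let $d_H$ be the Hamming distance. It follows that

$$E\big[p(F|\Theta)\,\big|\,\mathsf T=t,\mathsf D=d\big]\le\psi(t):=\sum_{t'}P(\mathsf T=t')\,(|\mathbb F|-1)^{-d_H(t,t')}.$$

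Jensen's inequality gives $H(F|\Theta)\ge-E\log\psi(\mathsf T)$. Since $\sum_t\psi(t)=2^n$, the right-hand side is at least $H(\mathsf T)-n$. ∎

*Lemma 4:* If the $K$ inputs in a key slot are independent, then its output has entropy at most $N\log m+2$.

*Proof:* Let $\Gamma^\circ$ be the common list, or the erasure symbol if there is none. For a list $\gamma$, we have $P(\Gamma^\circ=\gamma)\le P(\Gamma_1=\gamma)P(\Gamma_2=\gamma)$. Apply the bound $-x\log x\le1.07\sqrt x$ and the Cauchy–Schwarz inequality to the lists, and the bound $-x\log x\le0.54$ to the erasure. This gives $H(\Gamma^\circ)\le2$. Given $\Gamma^\circ$, the output takes at most $m^N$ values. ∎

*Proof of Theorem 2:* We start with the achievability in part 1. Use blocks of length $n$, and let $n_1=\lfloor(1-\epsilon)n/(N+1)\rfloor$. With probability tending to one, each of a fixed number of blocks contains at least $n_1$ key slots and $Nn_1$ data slots.

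*Encoding.* In the first $Nn_1$ data slots of a block, each user sends $m$ fresh message bits as $D_k$. The first $n_1$ key slots of the next block each serve $N$ of those data slots. In such a key slot, user $k$ sends the state tables of the $N$ data slots as $\Gamma_k$, together with the $N$ words that it sent in them. The last block carries no fresh bits.

*Decoding.* The lists agree, so the receiver obtains $T(g(\mathbf D))$ for each data slot used. It subtracts this key and divides by $\Theta$ to recover $\mathbf D$. As $\epsilon\to0$ and the number of blocks grows, each user's rate approaches $mN/(N+1)\ge m-1$.

Next we prove part 2. The mode is part of the output and is independent of $\mathbf U$, so $I(\mathbf U;Y)=I(\mathbf U;Y|M)$. In a data slot, the selected key is one of $m$ uniform keys, so given $\mathbf U$ it takes any value with probability at most $m2^{-Km}$. By Lemma 3,

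$$I(\mathbf U;Y|M=0)\le Km-H\big(T(g(\mathbf D))\,\big|\,\mathbf U,M=0\big)+1\le\log m+1.$$

In a key slot, the inputs are independent given $T$. By Lemma 4,

$$I(\mathbf U;Y|M=1)\le I(\mathbf U;Y|T,M=1)\le N\log m+2.$$

Averaging with weights $N/(N+1)$ and $1/(N+1)$ gives part 2.

It remains to prove part 3. Implied constants below depend only on $K$ and $\ell$. Fix $(\mathbf A,B)$ as in Definition 3 for $\ell$ channel uses, and let $S,M,T,\Theta,Y$ now denote blocks of length $\ell$. We may assume that $J+J_0\ge0$. The output entropy per use is at most $3Km+2$ for any inputs, so

$$I(B;S)\le I(\mathbf A,B;S)\le I(\mathbf A,B;Y)=O(m). \tag{11}$$

We will show that (11) implies $J\le\ell(m+(K+4)\log m)+O(1)$.

The mode vector $M$ is a function of $S$ and also a function of $Y$. Hence

$$J=H(\mathbf A|B,S)-H(\mathbf A|B,Y)=\sum_\mu P(M=\mu)J(\mu),$$

where $J(\mu)$ is the same difference conditioned on $M=\mu$.

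*Blocks with a Key Slot.* Suppose that $\mu$ has $|\mu|\ge1$ key slots. The users' inputs are independent given $(B,S)$, so Lemma 4 gives

$$J(\mu)\le I(\mathbf A;Y|B,T,\Theta,M=\mu)\le\ell Km+|\mu|(N\log m+2).$$

Since $P(M\ne0)\le E|M|=\ell/(N+1)$ and $N=m^2$,

$$\sum_{\mu\ne0}P(M=\mu)J(\mu)\le\ell\log m+O(1). \tag{12}$$

*Blocks of Data Slots.* From now on we condition on $M=0$, an event of probability at least $2^{-\ell}$. The $\ell m$ keys in $T$ remain independent and uniform, and (11) gives $I(B;T)=O(m)$. Let $\mathbf D_i$ be the data in slot $i$. For each fixed set $\mathcal I\subset\{1,\dots,\ell\}$, define

$$B_{\mathcal I}=\big(B,\ \mathbf D_{\mathcal I},\ (T_i(g(\mathbf D_i)))_{i\in\mathcal I}\big).$$

This variable has two properties. First,

$$I(B_{\mathcal I};T)\le I(B;T)+2\ell Km=O(m). \tag{13}$$

Second, $A_1,\dots,A_K$ are independent given $(B_{\mathcal I},T)$. Indeed, they are independent given $(B,T)$, and fixing $\mathbf D_{\mathcal I}$ constrains each $A_k$ separately. Thus every $\mathbf D_i$ has a product distribution given $(B_{\mathcal I},T)$.

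Let $\mathbf I$ be the random set that maximizes $2^{\tau|\mathcal I|}p(\mathbf D_{\mathcal I}|B,T)$ over $\mathcal I$, with ties broken by a fixed rule. On the event $\mathbf I=\mathcal I$, comparison with the empty set and with $\mathcal I\cup\{i\}$ gives

$$p(\mathbf D_{\mathcal I}|B,T)\ge2^{-\tau\ell}, \tag{14}$$

$$p(\mathbf D_i|B_{\mathcal I},T)\le2^{-\tau}\quad\text{for all }i\notin\mathcal I. \tag{15}$$

So the slots in $\mathbf I$ carry little information, and Lemma 2 applies to the others.

We now reveal the slots in $\mathbf I$ and the key indices of the other slots. Define

$$\Lambda=\big(\mathbf I,\ (g(\mathbf D_i))_{i\notin\mathbf I}\big),\qquad B^*=(\Lambda,B_{\mathbf I}).$$

The variable $\Lambda$ takes at most $(m+1)^\ell$ values. By (14), $H(B^*|B,T)\le\ell\log(m+1)+\ell\tau$. Therefore

$$\begin{aligned}J(0)&\le H(B^*|B,T)+H(\mathbf A|B^*,T)-H(\mathbf A|B^*,Y)\\&\le\ell\tau+\ell\log(m+1)+I(\mathbf A;Y|B^*)-I(\mathbf A;T|B^*).\end{aligned} \tag{16}$$

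Let $T^*$ be the vector of keys selected in the slots outside $\mathbf I$, and let $\bar n=E(\ell-|\mathbf I|)$. The outputs in $\mathbf I$ are functions of $(B^*,\Theta)$, and $\Theta$ is independent of $(\mathbf A,B,T)$. Applying Lemma 3 conditionally on $(\mathbf A,B^*)$, we get

$$\begin{aligned}I(\mathbf A;Y|B^*)&\le Km\bar n-H(T^*|\mathbf A,B^*)+\ell\\&\le\Delta+I(\mathbf A;T|B^*)+\ell,\end{aligned} \tag{17}$$

where $\Delta=Km\bar n-H(T^*|B^*)$. The second step holds because $T^*$ is a function of $(T,B^*)$.

*Information About the Selected Keys.* We show that $\Delta$ is small. Order the $\ell m$ keys $T_\nu$, $\nu=(i,j)$, in any fixed way. For each fixed $\mathcal I$, put

$$\iota_{\mathcal I,\nu}=\log\big(2^{Km}\,p(T_\nu|T_{<\nu},B_{\mathcal I})\big).$$

Then $\sum_\nu E\,\iota_{\mathcal I,\nu}=I(B_{\mathcal I};T)$. The negative part of each $\iota_{\mathcal I,\nu}$ has mean at most $\max_{0<x\le1}(-x\log x)<1$. By (13),

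$$\sum_\nu E\,\iota^+_{\mathcal I,\nu}\le I(B_{\mathcal I};T)+\ell m=O(m). \tag{18}$$

A value $\lambda$ of $\Lambda$ determines a set $\mathcal I$ and a set $\mathcal N$ of selected key positions. Since conditioning reduces entropy,

$$\begin{aligned}Km|\mathcal N|-H(T_{\mathcal N}|B_{\mathcal I},\lambda)&\le\sum_{\nu\in\mathcal N}\big[Km-H(T_\nu|T_{<\nu},B_{\mathcal I},\lambda)\big]\\&=\sum_{\nu\in\mathcal N}\big(E[\iota_{\mathcal I,\nu}|\lambda]+d_\nu\big),\end{aligned}$$

where

$$d_\nu=E\left[\log\frac{p(T_\nu|T_{<\nu},B_{\mathcal I},\lambda)}{p(T_\nu|T_{<\nu},B_{\mathcal I})}\ \middle|\ \lambda\right].$$

The $d_\nu$ are distinct nonnegative terms in the chain rule for the relative entropy $D(p_{B_{\mathcal I},T|\lambda}\,\|\,p_{B_{\mathcal I},T})$, which is at most $-\log P(\Lambda=\lambda)$. Averaging over $\lambda$ yields

$$\Delta\le H(\Lambda)+\sum_{\mathcal I}\sum_{i\notin\mathcal I}\sum_jE\big[\iota^+_{\mathcal I,(i,j)}\,1\{\mathbf I=\mathcal I,\ g(\mathbf D_i)=j\}\big].$$

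Now $\iota_{\mathcal I,(i,j)}$ is a function of $(B_{\mathcal I},T)$. Given these variables, the event in the indicator has probability at most $c_K/m$, by (15) and Lemma 2. Hence (18) gives

$$\Delta\le\ell\log(m+1)+2^\ell\,\frac{c_K}m\,O(m)=\ell\log m+O(1). \tag{19}$$

Combining (16), (17), and (19), we have

$$J(0)\le\ell\tau+2\ell\log m+O(1)=\ell\big(m+(K+3)\log m\big)+O(1).$$

Adding (12) and dividing by $\ell$ proves part 3. ∎

*Corollary 2:* For every $K\ge2$,

$$\lim_{r\to\infty}\ \sup\left\{\frac{C_{\rm sum}}{R_{\rm cf}}:\ R_{\rm cf}\ge r\right\}=K,$$

where the supremum is over all $K$-user channels as in Definition 1.

*Proof:* By (10), the ratio is at most $K+o(1)$ as $C_{\rm sum}\to\infty$. If the ratio exceeds one, then $C_{\rm sum}\ge r$, so the limit is at most $K$. On $\mathcal W_m$ we have $C_{\rm sum}\ge K(m-1)$ and $R_{\rm cf}\le m+O(\log m)$, while $R_{\rm cf}\to\infty$ by (10). ∎

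## V. CONCLUDING REMARKS

The coupling noted in [3] reflects a real gain. With one message, a Gel'fand–Pinsker expression bounds the causal capacity from above and is tight up to a logarithmic term. With $K$ messages, the corresponding expression (3) can fall short of the causal sum capacity by a factor approaching $K$. No fixed number of letters repairs this.

The factor $K$ is a high-rate statement, and it concerns the expressions (2) and (3) rather than every conceivable single-letter inner bound. We have not shown that the logarithmic gap between compress-and-forward and $C_k$ is necessary, nor found the worst-case loss at low rates. It is also open whether some computable inner bound always comes within a factor smaller than $K$ of the sum capacity at high rates.

## REFERENCES

[1] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, pp. 289–293, 1958.

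[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, pp. 19–31, 1980.

[3] S. Sigurjónsson and Y.-H. Kim, "On multiple user channels with causal state information at the transmitters," arXiv:cs/0508096, 2005.

[4] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, pp. 32–50, 2013.

[5] A. Lapidoth and Y. Steinberg, "A note on multiple-access channels with strictly-causal state information," arXiv:1106.0380, 2011.

[6] M. Li, O. Simeone, and A. Yener, "Multiple access channels with states causally known at transmitters," arXiv:1011.6639, 2010.

[7] A. Lapidoth and B. Ni, "Rates and nearly-lossless state over a multi-access channel with causal state information," arXiv:2610.41860, 2026.

[8] Y. Steinberg, "Coding for channels with rate-limited side information at the decoder, with applications," *IEEE Trans. Inf. Theory*, vol. 54, no. 9, 2008.

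[9] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," arXiv:1701.02827, 2017.

[10] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

[11] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, no. 2, 1988.

[12] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[13] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 572–584, 1979.

[14] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[15] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. 21st ACM STOC*, 1989.
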